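# A SHARP THRESHOLD FOR AGGREGATING CONGESTED TRANSPORTATION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planners often replace a detailed transportation network by a small model and use that model to predict the equilibrium under new demands. We determine the best worst-case accuracy of this practice. The setting is a network with separable monotone delays and $K$ origin-destination pairs, each of whose demands may grow by any factor between $1$ and $\Lambda$. The quantity predicted is the equilibrium value of Beckmann's potential.

For every family of delay functions we identify a threshold $\kappa$, possibly infinite, that is computed from a single link. Any fixed error ratio above $\kappa$ can be guaranteed by storing $O(K^2\log K)$ bits, however large the network. Any fixed ratio below $\kappa$ requires $\exp(K^\delta)$ bits for some $\delta>0$, whatever form the model takes. When all delays are multiples of one power of volume, the same threshold governs total travel time, and a model with one link attains it. For linear delays the threshold is $(\Lambda+1)^2/4\Lambda$. We also give lower bounds for predicting travel times under general delays. Finally, for power delays and $\Lambda=K$, every scheme of polynomial size mispredicts total travel time on some network by a factor $K^{\Omega(1/\log\log K)}$.

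## 1. Introduction

A network of linear resistors, however large, behaves at its terminals exactly like a network with no other nodes. An engineer can therefore discard the interior of a circuit and still predict its response to every load. Transportation planners would like to treat road systems in the same way. They merge streets into corridors, replace districts by artificial links, describe whole cities by a single congestion curve, and fit statistical models to the output of traffic assignments. Each of these practices presumes that the response of a network to its demands has a description much shorter than the network itself.

Equilibrium theory assures us that this response is well defined. Aashtiani and Magnanti [1] showed that, with separable monotone delays, the travel times between origins and destinations are unique even when flows are not, and even when travelers perceive only a limited set of paths. Uniqueness does not say, however, how much of the network must be retained in order to predict these times.

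In this paper we study that question without restricting the form of the small model. Suppose that each of $K$ demands varies between its base value and $\Lambda$ times that value. Two extreme responses are conceivable. Travelers might reroute so effectively that every link experiences the average growth. Alternatively, the growth of each origin-destination pair might remain on that pair's own links. The values of Beckmann's potential in these two cases are the two sides of Jensen's inequality. We show that their largest ratio is exactly the limit of aggregation for the potential. A table of $O(K)$ equilibria achieves every larger error ratio, and no scheme of polynomial, or even quasi-polynomial, size achieves a smaller one.

For delays proportional to $v^p$, the potential is a fixed multiple of total travel time and the conclusion is particularly simple: *in the worst case, no compact model predicts total travel time better than a single link does.* For example, with $p=4$ and $\Lambda=2$, one link confines the total to an interval whose endpoints have a ratio of about $2.90$. Any fixed improvement requires $\exp(K^\delta)$ bits.

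Limited path choice, as modeled in [1], is the main tool for the lower bounds. We design sets of routes that pool traffic almost perfectly under some demand patterns and hardly at all under others. The alternative can be prescribed separately for each of a very large number of patterns. We then convert these route sets into an ordinary acyclic network in which every path is available.

Our bounds concern storage, not computation time, and they are worst-case bounds. The networks that realize the lower bounds are directed and very large, and we make no claim about planar networks. For delays other than pure powers, we determine the exact threshold for the potential but not for total travel time.

## 2. Background

The elimination of interior nodes from a linear electrical network is known as Kron reduction; see Dörfler and Bullo [11]. The search for a counterpart in transportation goes back at least to Chan [7] and to Hearn and Kuhn [15], and Friesz [13] listed aggregation among the principal research topics of the field. Haghani and Daskin [14] studied the extraction of subnetworks, and Bovy and Jansen [5] measured the effect of network detail empirically. Boyles [6] and Connors and Watling [9] built aggregate networks by sensitivity analysis. Macroscopic models such as Daganzo's [10] represent an entire district by one congestion relation. Zipkin [21] gave error bounds for aggregated network optimization problems.

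A related literature treats networks with hard capacities. Andoni, Gupta and Krauthgamer [2] showed that the feasible demands can be stored approximately in space that is independent of the size of the network, though exponential in the number of terminal pairs. Krauthgamer and Mosenzon [16] showed that exactly equivalent networks have no bounded size. Chen, Tan and Yang [8] bounded the accuracy of networks of almost linear size obtained by contracting nodes. For power-law networks with three terminals, the preprint [12] rules out exact compression and gives a size bound that grows as the tolerance tends to zero. For a fixed delay function and a fixed tolerance, we know of no earlier superpolynomial lower bound and no determination of the best attainable accuracy.

Several of our ingredients are familiar. The upper bounds combine Beckmann's convex program [4], fixed-weight disaggregation as in [21], and the Jensen and Edmundson-Madansky inequalities [17]. Hiding one bit at each word of a code is a standard way to prove storage bounds, used for submodular functions by Balcan and Harvey [3]. Our routes exploit the stability of a sum of signs under resampling (see [18]). The network in section 4 uses an auxiliary memory that starts in a nearly uniform state and is later restored, an idea borrowed from catalytic computation (see Potechin [19]). The final result resembles Roughgarden's theorem [20] on the price of anarchy, in that a worst case over all networks is determined by the delay functions alone.

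## 3. Aggregation Model

A network has directed arcs $A$, a set $I$ of $K$ origin-destination (O-D) pairs, and a nonempty set $P_i$ of available paths for each $i\in I$. As in [1], $P_i$ can be any collection of paths joining the pair.

A *delay shape* is a continuous nondecreasing function $t:R_+\to R_+$ with $t(v)>0$ for $v>0$. We write $B_t(v)=\int_0^v t(s)\,ds$. Given a family $\mathcal T$ of shapes, a network is *of type* $\mathcal T$ if each arc has a delay function

$$t_a(v_a)=\ell_a\,t(v_a/c_a)$$

for some $t\in\mathcal T$, length $\ell_a>0$ and capacity $c_a>0$. We let $B_a(v)=\int_0^v t_a(s)\,ds$.

For a fixed demand vector $d\ge 0$, a flow is an equilibrium if every used path is a shortest available path for its O-D pair. The equilibria are the flows that attain the minimum in Beckmann's *potential* [4],

$$\Phi(d)=\min\Big\{\sum_{a\in A}B_a(v_a): v \text{ is the arc volume vector of a flow meeting } d\Big\}.$$

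The vector $u(d)$ of shortest travel times is the same in all equilibria [1, Corollary 6.1]. The *total travel time* is

$$C(d)=\sum_i d_iu_i(d)=\sum_a v_at_a(v_a),$$

where $v$ is any equilibrium volume vector.

The function $\Phi$ is nondecreasing, and

$$\Phi(d')\ \ge\ \Phi(d)+u(d)\cdot(d'-d).\tag{3.1}$$

Indeed, let $v$ and $v'$ be equilibria for $d$ and $d'$. Convexity gives $\Phi(d')\ge\Phi(d)+\sum_a t_a(v_a)(v'_a-v_a)$. Moreover, $\sum_a t_a(v_a)v'_a\ge u(d)\cdot d'$, because every path in $P_i$ takes time at least $u_i(d)$ under the volumes $v$.

An *instance* is a network together with a base demand $d^0>0$. We choose the unit of time so that $1\le\Phi(d^0)\le2$. Fix $\Lambda>1$. Each *growth vector* $r\in[1,\Lambda]^K$ defines a demand $d$ by $d_i=r_id^0_i$; we call these demands *admissible*.

**DEFINITION 3.1:** An *aggregation scheme* for instances with $K$ O-D pairs consists of two rules. The first assigns a binary string to each instance. The second computes an estimate from the string and a growth vector. The *size* of the scheme is the greatest length of its strings. The scheme has *accuracy* $\rho\ge1$ for $\Phi$ if, for every instance and every admissible $d$, the estimate lies between $\Phi(d)/\rho$ and $\Phi(d)$. Accuracy for $C$, and componentwise accuracy for $u$, are defined in the same way.

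The string might describe a smaller network, a table of scenarios, or the parameters of a fitted model. Neither rule need be efficiently computable.

**DEFINITION 3.2:** The *Jensen index* of a function $F$ that is positive on $(0,\infty)$ is

$$\kappa(F,\Lambda)=\sup\frac{E\,F(X)}{F(E\,X)},$$

where the supremum is over all $s>0$ and all random variables $X$ with finitely many values in $[s,\Lambda s]$. For a family of shapes, $\kappa(\mathcal T,\Lambda)=\sup_{t\in\mathcal T}\kappa(B_t,\Lambda)$.

The index is unchanged when either axis is rescaled, so it does not depend on lengths or capacities. For $p>0$ let

$$\kappa_p(\Lambda)=\max_{1\le\mu\le\Lambda}\ \mu^{-(p+1)}\Big[1+(\mu-1)\frac{\Lambda^{p+1}-1}{\Lambda-1}\Big].$$

This is the generalized Kantorovich constant. In particular, $\kappa_1(\Lambda)=(\Lambda+1)^2/4\Lambda$ and $\kappa_4(2)\approx2.895$.

**PROPOSITION 3.1:** *Suppose that $t(v)=v^p$ with $p>0$, or that $t$ is a polynomial of degree $p\ge 1$ with nonnegative coefficients. Then both $B_t$ and $v\,t(v)$ have Jensen index $\kappa_p(\Lambda)$.*

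**PROOF:** On $[1,\Lambda]$ the function $v^{p+1}$ lies below its chord, with equality at the endpoints. The bracketed expression is therefore the largest value of $E\,X^{p+1}$ when $E\,X=\mu$. This proves the first case.

For $1\le j\le p+1$, Hölder's inequality gives $E X^j/(EX)^j\le E X^{p+1}/(EX)^{p+1}$, so terms of lower degree cannot raise the index. Letting $s\to\infty$ shows that they do not lower it. □

## 4. Equivalent Network for Limited Route Choice

The lower bounds are easiest to construct when routes can be prescribed freely. In this section we show that this freedom can be reproduced in an ordinary network. Fix a shape $t$ and write $B=B_t$.

A *route system* has a set $I$ of $K$ O-D pairs and a set of $K$ facilities, also indexed by $I$. A *route* is a probability vector $\pi$ on the facilities with rational entries. We interpret $\pi(a)$ as the fraction of a trip that is made on facility $a$. Each pair $i$ has a finite nonempty set $\Pi_i$ of routes. A *load* for the demand $d$ is a vector $v=\sum_i d_if_i$, with each $f_i$ in the convex hull of $\Pi_i$. Let

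$$\Psi(d)=\min\Big\{\sum_{a\in I}B(v_a): v\text{ is a load for }d\Big\}.$$

**PROPOSITION 4.1:** *Suppose that a route system and numbers $D,\epsilon>0$ are given. Then there is an acyclic network of type $\{t\}$, with $K$ O-D pairs and with all paths available, such that $|\Phi(d)-\Psi(d)|\le\epsilon$ for all $d\in[0,D]^K$.*

**PROOF:** Let $Q$ be a common denominator of the entries of all routes. Let $Y>Q$ be a large integer and put $L=Y^2$. The interior nodes are the pairs

$$(b,y)\in\{0,\dots,L\}^I\times\{0,\dots,Y\}^I .$$

We regard $b_i$ as progress toward destination $i$, and $y_a$ as credit earned by traveling on facility $a$. With $e_a$ denoting a unit vector, include the following arcs whenever both endpoints exist:

1. a *travel arc of type* $a$ from $(b,y)$ to $(b,y+e_a)$;
2. a *progress arc of type* $i$ from $(b,y)$ to $(b+e_i,\,y-Q\pi)$, for each $\pi\in\Pi_i$;
3. an arc from origin $i$ to each node with $b_i=0$, and from each node with $b_i=L$ to destination $i$.

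Origins and destinations are distinct new nodes. The network is acyclic, since $(\sum_i b_i,\sum_a y_a)$ increases lexicographically along every interior arc. Put

$$n_0=(L+1)^{K-1}(Y-Q+1)^K,\qquad n_1=(L+1)^K\,Y\,(Y+1)^{K-1}.$$

There are $n_1$ travel arcs of each type. Give each of them capacity $c=Q/n_0$ and length $1/(cn_1)$, so that a volume $V$ on such an arc contributes $B(V/c)/n_1$ to the potential. For the moment, give all other arcs length zero.

*Upper bound.* Let $v$ be an optimal load. Divide the flow that pair $i$ assigns to route $\pi$ equally among the $n_0$ starting nodes $(b,y)$ with $b_i=0$ and $y\in\{0,\dots,Y-Q\}^I$. From each start, perform $L$ identical rounds. A round follows $Q$ travel arcs in a fixed order, $Q\pi(a)$ of them of type $a$, and then the progress arc for $\pi$, which restores $y$.

A given travel arc, together with its position in the fixed order, determines both the start and the round. A travel arc of type $a$ therefore lies on at most $Q\pi(a)$ of these $n_0$ paths. Summing over pairs and routes, its volume is at most $Qv_a/n_0=cv_a$. Hence $\Phi(d)\le\Psi(d)$.

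*Lower bound.* Every path joining pair $i$ contains exactly $L$ progress arcs of type $i$, say for the routes $\pi_1,\dots,\pi_L$. Progress arcs never add credit, and the initial credit of each type is at most $Y$. The path therefore contains at least $Q\sum_j\pi_j(a)-Y$ travel arcs of type $a$.

Given any flow meeting $d$, average these routes over $j$ and over the flow of each pair. This produces a load $v$ for $d$ such that the total volume on the travel arcs of type $a$ is at least $QLv_a-YKD$. The average of $V/c$ over those arcs is then at least

$$\theta\Big(v_a-\frac{KD}{QY}\Big),\qquad\text{where }\theta=\frac{Ln_0}{n_1}.$$

By Jensen's inequality, the potential of the flow is at least $\sum_aB(\theta\,[v_a-KD/(QY)]^+)$. Now $\theta\to1$ as $Y\to\infty$, and $v_a\le KD$. Uniform continuity of $B$ on bounded intervals gives $\Phi(d)\ge\Psi(d)-\epsilon$ for large $Y$.

Finally, give the arcs of length zero unit capacity and a sufficiently small positive length. No volume exceeds $KD$, so this raises $\Phi$ by at most $\epsilon$. □

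## 5. Existence

An equilibrium for one demand $\bar d>0$ provides two estimates for every other demand. Let $f_{ia}$ be the fraction of the trips of pair $i$ that use arc $a$ in this equilibrium, and define

$$\Phi^-_{\bar d}(d)=\Phi(\bar d)+u(\bar d)\cdot(d-\bar d),\qquad \Phi^+_{\bar d}(d)=\sum_aB_a\Big(\sum_id_if_{ia}\Big).$$

The first extrapolates with the travel times held fixed, and the second with the route proportions held fixed. By (3.1) and the definition of $\Phi$, we have $\Phi^-_{\bar d}\le\Phi\le\Phi^+_{\bar d}$. We show that a short list of equilibria makes these bounds close for all admissible demands.

**THEOREM 5.1: (Existence)** *Suppose that $\rho>\kappa(\mathcal T,\Lambda)$. Then networks of type $\mathcal T$, with arbitrary sets of available paths, have an aggregation scheme of accuracy $\rho$ for $\Phi$ and size $O(K^2\log K)$. The scheme stores $O(K)$ of the affine functions $\Phi^-_{\bar d}$. The implied constants depend only on $\kappa(\mathcal T,\Lambda)$, $\Lambda$ and $\rho$.*

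**PROOF:** Write $\kappa=\kappa(\mathcal T,\Lambda)$. We first show that a finite index limits the growth of the delays. Let $\sigma=2\Lambda/(1+\Lambda)>1$. Taking $X$ equal to $s$ or $\Lambda s$ with equal probability shows that $B_a(\sigma v)\le2\kappa B_a(v)$ for all $v$. Since $(\sigma-1)v\,t_a(v)\le B_a(\sigma v)$, we obtain $v\,t_a(v)\le\beta B_a(v)$ with $\beta=2\kappa/(\sigma-1)$. Integration gives $B_a(\lambda v)\le\lambda^\beta B_a(v)$ for $\lambda\ge1$. Consequently

$$C(d)\le\beta\,\Phi(d),\qquad \Phi(\lambda d)\le\lambda^\beta\Phi(d)\quad\text{for }\lambda\ge1.\tag{5.1}$$

Choose $\rho_1>\kappa$ and a positive integer $J$ with $\rho_1\Lambda^{\beta/J}<\rho$. Say that $\bar d$ *covers* $d$ if $\Phi^+_{\bar d}(d)\le\rho_1\Phi^-_{\bar d}(d)$.

Let $S$ be any finite nonempty set of admissible demands, and let $\bar d$ be its mean. As $d$ ranges over $S$, the volume $\sum_id_if_{ia}$ stays in $[s_a,\Lambda s_a]$, where $s_a=\sum_id_i^0f_{ia}$. Its mean is the equilibrium volume for $\bar d$. Applying Definition 3.2 to each used arc, we find that the mean of $\Phi^+_{\bar d}$ over $S$ is at most $\kappa\Phi(\bar d)$. The mean of the affine function $\Phi^-_{\bar d}$ is exactly $\Phi(\bar d)$.

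The function $\rho_1\Phi^-_{\bar d}-\Phi^+_{\bar d}$ therefore has mean at least $(\rho_1-\kappa)\Phi(\bar d)$ over $S$. Since $d\le\Lambda\bar d$ for each $d\in S$, its values are at most $\rho_1\Phi(d)\le\rho_1\Lambda^\beta\Phi(\bar d)$. It follows that $\bar d$ covers at least the fraction

$$\omega=\frac{\rho_1-\kappa}{\rho_1\Lambda^\beta}$$

of the set $S$.

Begin with the grid of $(J+1)^K$ admissible demands whose growth factors are integer powers of $\Lambda^{1/J}$. Select the mean of the uncovered grid points, and repeat. After $O(K\log(J+1)/\omega)$ selections every grid point is covered.

Given an admissible $d$, round it down to a grid point $d'$, and take as the estimate the largest of the values $\Phi^-_{\bar d}(d')$ over the selected $\bar d$. This estimate is at most $\Phi(d')\le\Phi(d)$. By the covering property and (5.1), it is at least

$$\frac{\Phi(d')}{\rho_1}\ \ge\ \frac{\Phi(d)}{\rho_1\Lambda^{\beta/J}}.$$

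It remains to count bits. As a function of the growth vector, each $\Phi^-_{\bar d}$ has $K+1$ coefficients, and by (5.1) each is at most $2\beta\Lambda^\beta$ in absolute value. Round them down to multiples of $\eta/(\Lambda(K+1))$. The estimate falls by at most $\eta\le\eta\,\Phi(d)$, so a small constant $\eta$ preserves accuracy $\rho$. Each coefficient then occupies $O(\log K)$ bits. □

The proof also supplies path choice sets that do not depend on the demand. If travelers are confined to the paths used in the selected equilibria, the flows defining the functions $\Phi^+_{\bar d}$ remain available. The potential therefore rises by a factor of at most $\rho$ for every admissible demand.

For power delays, one equilibrium is enough.

**THEOREM 5.2: (One link)** *Suppose that the network is of type $\{v^p\}$ with $p>0$. For an admissible demand $d$, let $\bar r=u(d^0)\cdot d/C(d^0)$. Then*

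$$C(d^0)\,\bar r^{\,p+1}\ \le\ C(d)\ \le\ \kappa_p(\Lambda)\,C(d^0)\,\bar r^{\,p+1}.$$

**PROOF:** Here $C=(p+1)\Phi$ and $u(\lambda d^0)=\lambda^pu(d^0)$. Since $u(d^0)\cdot(d-\bar rd^0)=0$, inequality (3.1) at the point $\bar rd^0$ gives $\Phi(d)\ge\Phi(\bar rd^0)=\bar r^{\,p+1}\Phi(d^0)$.

Next, route $d$ in the proportions of a base equilibrium $v^0$. The volume on each used arc becomes $X_av_a^0$ with $X_a\in[1,\Lambda]$. Choose an arc at random with probability $v_a^0t_a(v_a^0)/C(d^0)$. Then $E\,X_a=\bar r$, and

$$\Phi(d)\le\Phi^+_{d^0}(d)=\Phi(d^0)\,E\,X_a^{p+1}\le\kappa_p(\Lambda)\,\Phi(d^0)\,\bar r^{\,p+1}.\qquad\square$$

The lower estimate is the total travel time on a single link with delay $C(d^0)v^p$, on which each trip of pair $i$ counts as $u_i(d^0)/C(d^0)$ units of volume. Rounding $C(d^0)$ and the $K$ weights $d_i^0u_i(d^0)/C(d^0)$ gives a scheme of size $O(K\log K)$ for any fixed accuracy above $\kappa_p(\Lambda)$.

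## 6. Impossibility

We now show that the accuracy in these theorems cannot be improved. The idea is to attach many statistics to each facility, and to design routes that rerandomize one statistic while leaving all the others almost unchanged. Throughout, $t$ is a fixed shape, $B=B_t$, and $\operatorname{avg}$ denotes the uniform average over O-D pairs or facilities.

Let $m\ge2$ be an integer, let $H=m^4$ and $w=m^3$, and let $n$ be a positive even integer. There is a set $\mathcal X\subset\{-1,1\}^n$ of

$$N=\lfloor e^{n/(8H)}\rfloor$$

vectors, each with coordinate sum zero, such that

$$|x\cdot z|\le n/\sqrt H\quad\text{for all distinct }x,z\in\mathcal X.\tag{6.1}$$

To see this, draw $N$ independent vectors $(x',-x')$ with $x'$ uniform in $\{-1,1\}^{n/2}$. By Hoeffding's inequality, a given pair violates (6.1) with probability at most $2e^{-n/(4H)}$, and there are fewer than $N^2/2$ pairs.

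Index both the O-D pairs and the facilities by $I=\{1,\dots,n\}^H$, so that $K=n^H$. For $x\in\mathcal X$ and $i=(i_1,\dots,i_H)\in I$, define the statistic

$$\xi_x(i)=(x_{i_1}+\dots+x_{i_H})/\sqrt H .$$

When $i$ is uniform in $I$, this is a normalized sum of $H$ independent fair signs.

Let the route $\pi_{i,x}$ be the distribution of the facility $a$ produced by the following experiment.

1. Choose a uniform $w$-element subset $W$ of $\{1,\dots,H\}$ and, independently, a binomial $(H,\frac12)$ number $J$. Let $J_0$ be the number of positions $j\notin W$ with $x_{i_j}=1$.
2. If $J-J_0\notin[0,w]$, declare *failure* and set $a=i$.
3. Otherwise, assign the sign $+1$ to a uniform subset of $J-J_0$ positions of $W$, and the sign $-1$ to the rest of $W$. For each $j\in W$, draw $a_j$ independently and uniformly from the coordinates at which $x$ has the assigned sign. For $j\notin W$, set $a_j=i_j$.

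A *profile* is a bounded, uniformly continuous function $g:R\to R_+$. A profile and a vector $x\in\mathcal X$ define the demand $d^{g,x}_i=g(\xi_x(i))$.

**PROPOSITION 6.1:** *Suppose that $x\in\mathcal X$, that $g$ is a profile bounded by $D$, and that $d=d^{g,x}$.*

*(a) The load $v=\sum_id_i\pi_{i,x}$ satisfies $v_a\le\operatorname{avg}d+\epsilon_a$, where $0\le \epsilon_a\le D$ and $\operatorname{avg}\epsilon_a\le2D/m^2$.*

*(b) For every $z\in\mathcal X$ other than $x$ and every $i\in I$, a facility $a$ drawn from $\pi_{i,z}$ satisfies*

$$E\,|\xi_x(a)-\xi_x(i)|\ \le\ \eta_i:=\frac2{\sqrt m}+\frac{1+|\xi_x(i)|}m .$$

*Moreover, $\operatorname{avg}\eta_i\le4/\sqrt m$.*

**PROOF:** (a) Write $v_a=v'_a+\epsilon_a$, where $\epsilon_a$ is the contribution of the failures. Since a failure leaves $a=i$, we have $\epsilon_a\le d_a\le D$. For uniform $i$, the variable $J-J_0$ has mean $w/2$ and variance at most $H/2$. By Chebyshev's inequality, failure has probability at most $2H/w^2=2/m^2$. This gives the bound on $\operatorname{avg}\epsilon_a$.

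Both the demand and the experiment are invariant under permutations of the $H$ positions. They are also invariant under applying, at any one position, a permutation of $\{1,\dots,n\}$ that preserves $x$. Hence $v'_a$ depends only on the number $k$ of positions $j$ with $x_{a_j}=1$.

Exactly $K\Pr(J=k)$ facilities have a given value of $k$. A successful experiment reaches one of them only if $J=k$, and $J$ is independent of $i$. Their combined load from successes is therefore at most $\Pr(J=k)\sum_id_i$. Dividing by their number gives $v'_a\le\operatorname{avg}d$.

(b) On failure the difference is zero. On success it equals

$$\frac1{\sqrt H}\Big(\sum_{j\in W}x_{a_j}-\sum_{j\in W}x_{i_j}\Big).$$

Given $W$ and the assigned signs, the terms of the first sum are independent. Because $x$ and $z$ both have coordinate sum zero, each term has mean $\pm\,x\cdot z/n$. By (6.1), the first sum has expected absolute value at most $\sqrt w+w/\sqrt H$.

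We bound the second sum without conditioning on success. It is the sum of a sample drawn without replacement, with mean $w\,\xi_x(i)/\sqrt H$ and variance at most $w$. Its expected absolute value is therefore at most $\sqrt w+w|\xi_x(i)|/\sqrt H$.

Adding these bounds and using $w/H=1/m$ gives $\eta_i$. The last assertion follows from $\operatorname{avg}|\xi_x|\le1$. □

For each subset $\mathcal S\subset\mathcal X$, consider the route system

$$\Pi_i=\{e_i\}\cup\{\pi_{i,z}:z\in\mathcal S\},$$

in which the route $e_i$ uses facility $i$ alone. Let $G_{\mathcal S}$ be the network that Proposition 4.1 provides for this system with $D=m$ and $\epsilon=1/m$.

In what follows, $\zeta$ is a standard normal variable, and $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in $n$, $\mathcal S$ and $x$.

**PROPOSITION 6.2:** *Suppose that $g$ is a profile, and let $X=g(\zeta)$ and $d=d^{g,x}$. Then on $G_{\mathcal S}$*

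$$\frac{\Phi(d)}K=\begin{cases}B(EX)+o(1)&\text{if }x\in\mathcal S,\\ E\,B(X)+o(1)&\text{if }x\notin\mathcal S.\end{cases}\tag{6.2}$$

*Suppose also that $\inf g>0$ and that $\varphi$ is another profile. Then*

$$\frac{d^{\varphi,x}\cdot u(d)}K=\begin{cases}E[\varphi(\zeta)]\;t(EX)+o(1)&\text{if }x\in\mathcal S,\\ E[\varphi(\zeta)\,t(X)]+o(1)&\text{if }x\notin\mathcal S.\end{cases}\tag{6.3}$$

**PROOF:** It suffices to prove (6.2) with $\Psi$ in place of $\Phi$. Let $D$ now denote a bound on $g$. By the central limit theorem, $\operatorname{avg}d=EX+o(1)$ and $\operatorname{avg}B(d_i)=E\,B(X)+o(1)$.

Suppose that $x\in\mathcal S$. Every load has the same average as $d$, so $\Psi(d)/K\ge B(\operatorname{avg}d)$. The load of Proposition 6.1(a) is available, and it satisfies

$$\operatorname{avg}B(v_a)\le B(\operatorname{avg}d)+2D\,t(2D)/m^2.\tag{6.4}$$

This proves the first case.

Suppose that $x\notin\mathcal S$. The routes $e_i$ show that $\Psi(d)/K\le\operatorname{avg}B(d_i)$. For the reverse inequality, assign the price $\tau_a=t(d_a)$ to facility $a$. Let $\hat u_i$ be the least price $\tau\cdot\pi$ among the route $e_i$ and the routes $\pi_{i,z}$ with $z\ne x$.

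The function $t\circ g$ is bounded and uniformly continuous. Thus for every $\epsilon>0$ there is an $M$ such that $|t(g(y))-t(g(y'))|\le\epsilon+M|y-y'|$ for all real $y,y'$. Proposition 6.1(b) then gives $\hat u_i\ge\tau_i-\epsilon-M\eta_i$. Since $\epsilon$ is arbitrary,

$$\operatorname{avg}d_i\hat u_i\ \ge\ \operatorname{avg}d_i\tau_i-o(1).\tag{6.5}$$

Every load $v$ satisfies $\tau\cdot v\ge d\cdot\hat u$. By convexity and (6.5),

$$\operatorname{avg}B(v_a)\ge\operatorname{avg}B(d_a)+\operatorname{avg}\tau_a(v_a-d_a)\ge\operatorname{avg}B(d_a)-o(1).$$

This completes the proof of (6.2).

For small $\lambda>0$, both $g+\lambda\varphi$ and $g-\lambda\varphi$ are profiles. By (3.1),

$$\frac{\Phi(d)-\Phi(d^{g-\lambda\varphi,x})}{\lambda}\ \le\ d^{\varphi,x}\cdot u(d)\ \le\ \frac{\Phi(d^{g+\lambda\varphi,x})-\Phi(d)}{\lambda}.$$

Divide by $K$ and apply (6.2) to the three profiles. Letting first $m\to\infty$ and then $\lambda\to0$ gives (6.3). □

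Thus $G_{\mathcal S}$ behaves like one shared road under the demand patterns $x\in\mathcal S$, and like $K$ separate roads under the others. A model that distinguishes these two responses must record the whole of $\mathcal S$.

**THEOREM 6.1: (Impossibility)** *Suppose that a delay shape $t$ and numbers $\Lambda>1$ and $\rho\ge1$ are fixed, and that one of the following holds:*

*(a) the quantity to be estimated is $\Phi$, and $\rho<\kappa(B_t,\Lambda)$;*

*(b) the quantity is $C$, and $\rho<\kappa(v\,t(v),\Lambda)$;*

*(c) the quantity is $u$, and $\rho<\sup_{s>0}t(\Lambda s)/t(s)$.*

*Then there is a $\delta>0$ such that, for all large $K$, every aggregation scheme of accuracy $\rho$ for networks of type $\{t\}$ has size at least $\exp(K^\delta)$. The conclusion holds even if the scheme need only treat acyclic networks in which all paths are available.*

**PROOF:** Any finitely supported distribution on $[s,\Lambda s]$ is the distribution of a step function of $\zeta$. Smoothing the steps approximates it by $X=g(\zeta)$, for a profile $g$ with values in $[s,\Lambda s]$. In case (a) we can therefore choose $s$ and $g$ so that $E\,B(X)>\rho\,B(EX)$. In case (b) we choose them so that $E[X\,t(X)]>\rho\,(EX)\,t(EX)$, and we put $\varphi=g$.

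In case (c), choose $s$ with $t(\Lambda s)>\rho\,t(s)$. Let $g$ equal $s$ on $(-\infty,T]$ and $\Lambda s$ on $[T+1,\infty)$, and let it be linear in between. Let $\varphi$ be a nonzero profile supported in $[T+1,\infty)$. The two limits in (6.3) have ratio $t(\Lambda s)/t(EX)$, which exceeds $\rho$ for large $T$. Estimates of $u$ with accuracy $\rho$ yield an estimate of $d^{\varphi,x}\cdot u$ with the same accuracy.

Take $d_i^0=s$ for all $i$, so that every $d^{g,x}$ is admissible. By (6.2) for a constant profile, $\Phi(d^0)/K=B(s)+o(1)$. For large $m$, a single change of time unit therefore normalizes all the networks $G_{\mathcal S}$.

Fix $m$ so large that, by Proposition 6.2, the tested quantity at $d^{g,x}$ is more than $\rho$ times larger on every network with $x\notin\mathcal S$ than on every network with $x\in\mathcal S$. This choice does not depend on $n$. If two subsets differ at $x$, no single estimate at $d^{g,x}$ is accurate for both networks. The $2^N$ networks must therefore receive different strings, and some string has length at least $N$.

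For general $K$, take the largest even $n$ with $n^H\le K$, and join each remaining O-D pair by an isolated arc of negligible length. Then $N\ge\exp(K^{1/(2H)})$ for large $K$. □

Together with the results of section 5, this gives the threshold.

**COROLLARY 6.1: (Threshold)** *Suppose that $\mathcal T$ is any family of delay shapes and that $\Lambda>1$, and let $\kappa=\kappa(\mathcal T,\Lambda)$. For the potential $\Phi$, every fixed accuracy $\rho>\kappa$ is attainable with size $O(K^2\log K)$. Every fixed accuracy $\rho<\kappa$ requires size $\exp(K^\delta)$ for some $\delta>0$ and all large $K$.*

*For polynomial delays with nonnegative coefficients and degree at most $p$, the threshold is $\kappa_p(\Lambda)$. For the single shape $v^p$, the threshold for total travel time is also $\kappa_p(\Lambda)$.*

**PROOF:** Apply Theorem 5.1, and apply Theorem 6.1(a) to a shape $t\in\mathcal T$ with $\kappa(B_t,\Lambda)>\rho$. The remaining statements follow from Proposition 3.1 and the identity $C=(p+1)\Phi$ for power delays. □

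For general polynomial delays with nonnegative coefficients and degree $p$, such as $1+0.15v^4$, we have $\Phi\le C\le(p+1)\Phi$. The best accuracy for total travel time at polynomial size thus lies between $\kappa_p(\Lambda)$ and $(p+1)\kappa_p(\Lambda)$; we have not determined its exact value. For individual travel times, Theorem 6.1(c) excludes every fixed accuracy below $\Lambda^p$.

Our last result quantifies the loss when the range of the demands is allowed to grow.

**THEOREM 6.2: (Wide demand ranges)** *Suppose that $t(v)=v^p$ with $p>0$. There is a constant $c>0$, depending only on $p$, with the following property. If $\rho\ge2$, $\Lambda\ge\rho^{1/c}$ and $K^{c/\ln\rho}\ge1/c$, then every scheme of accuracy $\rho$ for total travel time has size at least*

$$\exp\big(K^{c/\ln\rho}\big),$$

*even for acyclic networks of type $\{t\}$ in which all paths are available. In particular, when $\Lambda=K$, no scheme of polynomial size has accuracy $K^{c/(2\ln\ln K)}$ for large $K$.*

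**PROOF:** Fix a nonconstant profile $g$ with values in $[1,2]$, and fix numbers $\alpha$ and $\alpha'$ with

$$(E\,g(\zeta))^{p+1}<\alpha<\alpha'<E\,g(\zeta)^{p+1}.$$

For $d=d^{g,x}$, let $v$ be the load of Proposition 6.1(a), and let $\tau$ and $\hat u$ be as in the proof of Proposition 6.2. Here $d_a\tau_a=\tau_a^{(p+1)/p}=d_a^{p+1}$. By (6.4) and (6.5), we can fix $m$ so that, for all $n$ and $x$,

$$\operatorname{avg}v_a^{p+1}\le\alpha,\qquad\frac{(\operatorname{avg}d_i\hat u_i)^{p+1}}{\big(\operatorname{avg}\tau_a^{(p+1)/p}\big)^p}\ge\alpha'.\tag{6.6}$$

Now index the O-D pairs and facilities by $I^k$. Give the pair $(i^1,\dots,i^k)$ the route $e_{i^1}\otimes\dots\otimes e_{i^k}$ and, for each $z\in\mathcal S$, the product route $\pi_{i^1,z}\otimes\dots\otimes\pi_{i^k,z}$. Let every base demand equal $1$. By Jensen's inequality, the base potential is $|I|^kB(1)$ for every $\mathcal S$, so one time unit again serves for all subsets. The demand $d^{\otimes k}$ is admissible if $\Lambda\ge2^k$.

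If $x\in\mathcal S$, then $v^{\otimes k}$ is a load for this demand, and the average of its $(p+1)$st powers is at most $\alpha^k$.

If $x\notin\mathcal S$, use the prices $\tau^{\otimes k}$. Every route of the pair $(i^1,\dots,i^k)$ has price at least $\hat u_{i^1}\cdots\hat u_{i^k}$. Any load $V$ therefore satisfies $\operatorname{avg}\tau^{\otimes k}_aV_a\ge(\operatorname{avg}d_i\hat u_i)^k$. Hölder's inequality and (6.6) give $\operatorname{avg}V_a^{p+1}\ge(\alpha')^k$.

Let $k$ be the least integer with $(\alpha'/\alpha)^k>\rho$. Then $k\le b\ln\rho$, where $b$ depends only on $p$. Let $n$ be the largest even integer with $n^{Hk}\le K$. Apply Proposition 4.1 with $D=2^k$ and a sufficiently small $\epsilon$, and recall that $C=(p+1)\Phi$. The counting and padding arguments of Theorem 6.1 show that the size is at least $\lfloor e^{n/(8H)}\rfloor$.

Choose $c\le1/(2Hb)$ and put $U=K^{c/\ln\rho}$. Then $2^k\le\rho^{1/c}\le\Lambda$ and $n\ge U^2-2$. If $c$ is small enough, the hypothesis $U\ge1/c$ implies that $n/(8H)\ge U+1$. The size is therefore at least $e^U$.

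For the final statement, take $\rho=K^{c/(2\ln\ln K)}$. Then $\rho^{1/c}\le K$ and $U=(\ln K)^2$, so $e^U$ exceeds every polynomial in $K$. □
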